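\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\widehat}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}

\title{On the oracle inequalities for the coefficients\\ of a self-exciting jump-diffusion: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amorino, Dion-Blanc, Gloter and Lemler proved oracle inequalities for two penalized least squares estimators in a discretely observed diffusion with Hawkes jumps. The first estimates the volatility $\sigma^2$. The second estimates $g=\sigma^2+a^2f$, where $a$ is the jump coefficient and $f$ is the conditional mean of the jump intensity. We give a short proof of both inequalities. For $g$, we group the observations into windows of about unit length and apply one elementary moment inequality for random vectors. For $\sigma^2$, a variance computation is enough. The noise is thus controlled without Talagrand's inequality, coupling, truncation or chaining. The remainder terms we obtain are smaller, every positive penalty constant is allowed, and the additional condition on the sampling step used for $g$ is removed.

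\medskip\noindent
Jump diffusion, Hawkes process, Model selection, Oracle inequality, Mixing\\
AMS: 62G05, 60G55
\end{abstract}

\section{Introduction}

This note concerns the process introduced by Dion, Lemler and L\"ocherbach \cite{DLL}, which solves
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t^-})\sum_{j=1}^M dN^{(j)}_t .
\end{equation}
Here $N$ is a Hawkes process with intensity $\lambda$, and $W$ is an independent Brownian motion. Only $X$ is observed, at $n+1$ times whose spacing is of order $\Delta_n$, with $\Delta_n\to0$ and $n\Delta_n\to\infty$. From these data, Amorino, Dion-Blanc, Gloter and Lemler \cite{ADGL} build adaptive estimators of $\sigma^2$ and of
\begin{equation}\label{eq:g}
g(x):=\sigma^2(x)+a^2(x)f(x),\qquad f(x):=\sum_{j=1}^M\E[\lambda^{(j)}_0\mid X_0=x].
\end{equation}
Their main results are two oracle inequalities, Theorem 3.5 for $\sigma^2$ and the harder Theorem 4.3 for $g$. Our purpose is to prove them more simply.

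\subsection{Motivation and state of the art}

Penalized least squares estimation of the coefficients of a diffusion was developed in \cite{CGCR}. It was extended to L\'evy jumps in \cite{Schmisser} and to the drift of Model \eqref{eq:model} in \cite{DL}. The estimation of $g$ raises two difficulties. A normalized squared increment is of order $1/\Delta_n$ when a jump occurs. Moreover, since $\lambda$ is hidden, the regression noise is not a martingale difference sequence.

The proof in \cite{ADGL} is the only one we know. It splits the regression error into four terms and bounds each of them. It then applies Berbee's coupling on time blocks of length of order $\log n$, truncates the coupled variables, estimates the effect of the truncation, and concludes with Talagrand's inequality. The truncation requires the condition $n^{\epsilon}\log n=o(\sqrt{n\Delta_n})$ for some $\epsilon>0$. The result for $\sigma^2$ rests on a separate chaining argument. Both proofs also import from \cite{DL} a comparison of empirical and integrated norms.

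\subsection{Main contribution}

Our proof rests on three observations.

First, the noise need not be decomposed. We centre each squared increment given its starting point and sum over a time window of length about one. The result is dominated by the sum of the squared increments over the window and of their conditional means. This sum has moments of all orders, bounded uniformly in $n$. The effective sample size is the number of windows, which is about $n\Delta_n$.

Second, moments are enough. On a space of dimension $D$, the supremum of the noise process is the Euclidean norm of a sum of mixing vectors. Its square is of order $D/(n\Delta_n)$ in every $L^p$. The penalty of \cite{ADGL} is larger by a factor $D^{2\varepsilon}$, so one large value of $p$ allows us to sum over the models.

Third, the volatility requires no concentration inequality. The variance term of the largest model is already $O(\Delta_n)$, which is below the remainder in the inequality to be proved.

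The tools themselves are known. Lemma \ref{lem:basic} is the usual contrast argument, as in \cite{CGCR}. Model selection under moment conditions goes back to Baraud \cite{Baraud}. Lemma \ref{lem:mz} is a crude version of the inequalities of Rio \cite{Rio}, Dedecker and Doukhan \cite{DD}, and Dedecker and Merlev\`ede \cite{DM}, and we use their telescoping idea. We prove both lemmas. We also prove the comparison of norms, although \cite{ADGL} only quotes it. No lemma of \cite{ADGL} is used. The one ergodic input is exponential $\beta$-mixing, which \cite{ADGL} takes from \cite{DLL}.

\subsection{Plan of the paper}

Section \ref{sec:framework} sets out the assumptions and three lemmas. The results for $\sigma^2$ and $g$ are stated in Sections \ref{sec:vol} and \ref{sec:both}, and discussed in Section \ref{sec:discussion}. Section \ref{sec:proofs} contains their proofs, and Appendix \ref{sec:appendix} those of the three lemmas.

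\section{Framework and Assumptions}\label{sec:framework}

\subsection{The Hawkes process}

The counting processes $N^{(1)},\dots,N^{(M)}$ have no common jumps. The intensity of $N^{(j)}$ at time $t$ is $\lambda^{(j)}_{t^-}$, where
\begin{equation}\label{eq:lambda}
d\lambda^{(i)}_t=-\alpha(\lambda^{(i)}_t-\zeta_i)\,dt+\sum_{j=1}^Mc_{ij}\,dN^{(j)}_t,\qquad \alpha,\ \zeta_i,\ c_{ij}>0 .
\end{equation}
We write $\bar N:=\sum_jN^{(j)}$, $\bar\lambda:=\sum_j\lambda^{(j)}$ and $Z:=(X,\lambda)$. The Brownian motion $W$ is independent of $(Z_0,N)$. The process $Z$ is Markov for the filtration $(\cF_t)$ generated by $Z_0$, $W$ and $N$. Its semigroup is denoted by $(P_t)$.

\subsection{Model Assumptions}

We observe $X$ at times $0=t_0<\dots<t_n$. We set $\Delta_{n,i}:=t_{i+1}-t_i$ and $\Delta_n:=\max_i\Delta_{n,i}$.

\begin{ass}[Coefficients and kernels]\label{ass:coef}
The functions $a,b,\sigma$ are Lipschitz, $a$ and $\sigma$ are bounded, and $\sigma^2(x)>0$ for all $x$. The matrix $H=(c_{ij}/\alpha)$ has spectral radius $\rho<1$.
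\end{ass}

\begin{ass}[Sampling]\label{ass:step}
We have $\Delta_n\to0$ and $\log n=o(\sqrt{n\Delta_n})$. For some $c_0>0$, $\Delta_{n,i}\ge c_0\Delta_n$ for all $n$ and $i$.
\end{ass}

Estimation takes place on a compact interval $A$. We use the notation
\[
\one_i:=\one_A(X_{t_i}),\qquad \E_i:=\E[\,\cdot\mid\cF_{t_i}],\qquad \Delta_iX:=X_{t_{i+1}}-X_{t_i},\qquad \Delta_i\bar N:=\bar N_{t_{i+1}}-\bar N_{t_i}.
\]
The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{L^p}$ is the norm of $L^p(\P)$. The constants $c,C,C_p$ may change from line to line, but never depend on $n$, on the time index or on the approximation space. We take $n$ large, so that $\Delta_n\le1\le n\Delta_n$. The finitely many other values of $n$ only affect the constants. With
\[
q:=\lceil1/\Delta_n\rceil,
\]
any $q$ consecutive steps cover a time interval whose length is in $[c_0,2]$.

\subsection{Ergodicity and moments}

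\begin{ass}[Stationarity and mixing]\label{ass:mix}
The process $Z$ is stationary with marginal law $\pi$. There are $K,\gamma>0$ such that, for all $s\ge0$,
\[
\beta_Z(s):=\int\|P_s(z,\cdot)-\pi\|_{TV}\,\pi(dz)\le Ke^{-\gamma s},
\]
where $\|\mu\|_{TV}$ is the total mass of $|\mu|$.
\end{ass}

This is the setting of \cite[Section 2.3]{ADGL}, where the mixing bound is quoted from \cite{DLL}. We need the remaining conditions of \cite{ADGL} on $b$, $\sigma$ and $H$ only through this bound. Let $\pi^X$ be the law of $X_0$, and define
\[
\omega_i:=\one_i\sup_{t_i\le s\le t_{i+1}}|X_s-X_{t_i}| .
\]

\begin{lemma}\label{lem:mom}
Under Assumptions \ref{ass:coef}--\ref{ass:mix}, for every $p\ge1$:
\begin{enumerate}
\item $\|\bar\lambda_s\|_{L^p}+\|\bar N_{s+2}-\bar N_s\|_{L^p}\le C_p$ for all $s\ge0$;
\item $\|\E_i[(\Delta_i\bar N)^2]\|_{L^p}+\|\E_i[\omega_i^2]\|_{L^p}\le C_p\Delta_n$;
\item $\|\sum_{i\in I}\omega_i^2\|_{L^p}\le C_p$ for every set $I$ of at most $q$ consecutive indices.
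\end{enumerate}
\end{lemma}

In particular, $\|\Delta_i\bar N\|_{L^2}+\|\omega_i\|_{L^2}\le C\Delta_n^{1/2}$ and $\|\omega_i\|_{L^p}\le C_p$. The next lemma replaces coupling, truncation and Talagrand's inequality.

\begin{lemma}\label{lem:mz}
Let Assumption \ref{ass:mix} hold, and let $0\le s_0<\dots<s_J$ satisfy $s_k-s_{k-1}\ge c_0$ for $1\le k<J$. For $1\le k\le J$, let $\xi_k$ be a centred random vector of $\R^d$ which is a function of $(Z_s)_{s_{k-1}\le s\le s_k}$. Then, for $p\ge2$,
\[
\Big\|\sum_{k=1}^J\xi_k\Big\|_{L^p}\le C_p\sqrt J\,\max_k\|\xi_k\|_{L^{2p}},
\]
where $C_p$ depends only on $p$, $c_0$, $K$ and $\gamma$.
\end{lemma}

\subsection{Approximation spaces}

Let $(\cS_m)_{m\in\cM_n}$ be a finite collection of subspaces of $L^2(A)$, of dimensions $D_m\ge1$. Their elements are extended by zero outside $A$. We put
\[
\|t\|^2:=\int_At^2(x)\,dx,\qquad \|t\|_{\pi^X}^2:=\int_At^2\,d\pi^X,\qquad \|t\|_n^2:=\frac1n\sum_{i=0}^{n-1}\one_i\,t^2(X_{t_i}).
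\]

\begin{ass}[Subspaces]\label{ass:spaces}\
\begin{enumerate}
\item There is a constant $\phi$ such that $\sup_At^2\le\phi\,(D_m\vee D_{m'})\|t\|^2$ for all $m,m'$ and $t\in\cS_m+\cS_{m'}$.
\item One space $\tilde\cS_n$ of the collection contains all the others. Its dimension $N_n$ satisfies $N_n\log n=o(n\Delta_n)$.
\item There is $\nu>0$ such that $\sup_n\sum_{m\in\cM_n}D_m^{-\nu}<\infty$.
\end{enumerate}
\end{ass}

Assumption 5 of \cite{ADGL} concerns three collections from \cite{CGCR}: trigonometric spaces [T], dyadic wavelet spaces [W], and dyadic piecewise polynomials [DP] of degree at most $r_{\max}$. All three satisfy Assumption \ref{ass:spaces}.
\begin{itemize}
\item The collections [T] and [W] are nested, so Point 1 is the usual norm connection on a single space. For [DP], $\cS_m+\cS_{m'}$ consists of piecewise polynomials on the finer of the two partitions, and $\phi=(r_{\max}+1)^2/|A|$ works.
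\item In \cite{ADGL} it is assumed that $N_n\le c\sqrt{n\Delta_n}/\log n$ for [T], and that $N_n\le c\,n\Delta_n/\log^2n$ for [DP] and [W]. Either bound gives Point 2.
\item The number of models of each dimension is bounded, so Point 3 holds with $\nu=2$.
\end{itemize}

Let $\Psi$ be the column vector formed by an orthonormal basis of $\cS_m+\cS_{m'}$ in $L^2(A)$. As in \cite{BM}, Point 1 gives
\begin{equation}\label{eq:Psi}
|\Psi(x)|^2=\sup\{t^2(x):\ t\in\cS_m+\cS_{m'},\ \|t\|\le1\}\le\phi\,(D_m\vee D_{m'}).
\end{equation}
Given noise variables $\eta_0,\dots,\eta_{n-1}$, the quantity to control will be
\begin{equation}\label{eq:chi}
\chi_{m,m'}:=\sup_{t\in\cS_m+\cS_{m'},\ \|t\|\le1}\ \frac1n\sum_{i=0}^{n-1}\eta_i\,t(X_{t_i})=\Big|\frac1n\sum_{i=0}^{n-1}\eta_i\Psi(X_{t_i})\Big| .
\end{equation}
We need only one side of the comparison of norms.

\begin{lemma}\label{lem:norm}
Under Assumptions \ref{ass:coef}--\ref{ass:spaces}, there is $c_*>0$ such that the event
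\[
\Omega_n:=\{\|t\|_n^2\ge c_*\|t\|^2\ \text{ for all }t\in\tilde\cS_n\}
\]
satisfies $\P(\Omega_n^c)=O(n^{-k})$ for every $k>0$.
\end{lemma}

\section{Estimation procedure of the volatility function}\label{sec:vol}

\subsection{Non-adaptive estimator}

Fix $\beta\in(\frac14,\frac12)$ and a bounded measurable function $\varphi$ which equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Define
\[
T_i:=\one_i\,\frac{(\Delta_iX)^2}{\Delta_{n,i}},\qquad T_i^\varphi:=T_i\,\varphi\big(\Delta_iX/\Delta_{n,i}^\beta\big).
\]
For responses $Y=(Y_i)$, the least squares contrast is
\[
\gamma_n(t;Y):=\frac1n\sum_{i=0}^{n-1}(t(X_{t_i})-Y_i)^2 .
\]
The estimator $\w\sigma_m^2$ of \cite{ADGL} is a minimizer of $\gamma_n(\cdot\,;T^\varphi)$ over $\cS_m$.

\begin{remark}
The denominator of $T_i$ is printed as $\Delta_n$ in \cite{ADGL}, which makes no difference on a regular grid. On an irregular grid it must be read as $\Delta_{n,i}$, as the decompositions in that paper require. Otherwise the target in the $i$-th response would be multiplied by $\Delta_{n,i}/\Delta_n$.
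\end{remark}

\begin{proposition}\label{prop:vol}
Let Assumptions \ref{ass:coef}--\ref{ass:mix} hold. Define $\eta_i:=T_i^\varphi-\E_i[T_i^\varphi]$ and $r_i:=\E_i[T_i^\varphi]-\one_i\sigma^2(X_{t_i})$. Then $\E[r_i^2]\le C\Delta_n$ and $\E[\eta_i^2]\le C$.
\end{proposition}

\subsection{Adaptive procedure}

The selected model is
\[
\w m_\sigma\in\arg\min_{m\in\cM_n}\{\gamma_n(\w\sigma_m^2;T^\varphi)+\pen_\sigma(m)\},\qquad \pen_\sigma(m):=\kappa_1\frac{D_m}n .
\]

\begin{theorem}\label{th:vol}
Under Assumptions \ref{ass:coef}--\ref{ass:spaces}, for every $\kappa_1\ge0$,
\[
\E\big[\|\w\sigma^2_{\w m_\sigma}-\sigma^2\|_n^2\big]\le\inf_{m\in\cM_n}\Big\{3\inf_{t\in\cS_m}\|t-\sigma^2\|_{\pi^X}^2+4\pen_\sigma(m)\Big\}+C\Delta_n .
\]
\end{theorem}

The remainder in \cite[Theorem 3.5]{ADGL} is $C_2\Delta_n^{4\beta-1}+C_3\Delta_n^{4\beta-3/2}n^{-2}+C_4n^{-1}$. Since $\Delta_n\le\Delta_n^{4\beta-1}$, that theorem follows, with leading constant $4$. Its printed statement does not list the dimension condition (Assumption 5 there). Its proof uses that condition explicitly, and we read the statement accordingly.

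\section{Estimation procedure for both coefficients}\label{sec:both}

\subsection{Non-adaptive estimator}

The function $g$ of \eqref{eq:g} is estimated by a minimizer $\w g_m$ of $\gamma_n(\cdot\,;T)$ over $\cS_m$. We now centre the responses given $X_{t_i}$ alone.

\begin{proposition}\label{prop:g}
Let Assumptions \ref{ass:coef}--\ref{ass:spaces} hold. Define $\eta_i:=T_i-\E[T_i\mid X_{t_i}]$ and $r_i:=\E[T_i\mid X_{t_i}]-\one_ig(X_{t_i})$. Then:
\begin{enumerate}
\item $\E[r_i^2]\le C\Delta_n$;
\item $\displaystyle\|\chi_{m,m'}^2\|_{L^p}\le C_p\frac{D_m\vee D_{m'}}{n\Delta_n}$ for all $p\ge1$ and $m,m'\in\cM_n$.
\end{enumerate}
\end{proposition}

\subsection{Adaptive procedure}

With the penalty of \cite{ADGL}, the selected model is
\[
\w m_g\in\arg\min_{m\in\cM_n}\{\gamma_n(\w g_m;T)+\pen_g(m)\},\qquad \pen_g(m):=\kappa_2\frac{D_m^{1+2\varepsilon}}{n\Delta_n}.
\]

\begin{theorem}\label{th:g}
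Under Assumptions \ref{ass:coef}--\ref{ass:spaces}, for every $\kappa_2>0$ and $\varepsilon>0$, there is a constant $C$ such that
\[
\E\big[\|\w g_{\w m_g}-g\|_n^2\big]\le\inf_{m\in\cM_n}\Big\{3\inf_{t\in\cS_m}\|t-g\|_{\pi^X}^2+4\pen_g(m)\Big\}+C\Delta_n+\frac C{n\Delta_n}.
\]
\end{theorem}

The remainder in \cite[Theorem 4.3]{ADGL} is $C_2\Delta_n^{1-\tilde\varepsilon}+C_3n^{-2}\Delta_n^{-3/2}+C_4(n\Delta_n)^{-1}$, with $0<\tilde\varepsilon<1$. That theorem therefore follows, with leading constant $4$. Its Assumption 6, the condition $n^\epsilon\log n=o(\sqrt{n\Delta_n})$, is not needed.

\section{Discussion}\label{sec:discussion}

Lemma \ref{lem:basic} below also applies to a single model with zero penalty. Combined with Proposition \ref{prop:g}, it gives
\[
\E\big[\|\w g_m-g\|_n^2\big]\le3\inf_{t\in\cS_m}\|t-g\|^2_{\pi^X}+C\frac{D_m}{n\Delta_n}+C\Delta_n .
\]
This removes the factor $D_m^{2\varepsilon}$ from the non-adaptive bound of \cite{ADGL}. We use that factor only to sum over the models.

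Theorem \ref{th:vol} holds even with $\kappa_1=0$, because every variance term $D_m/n$ is $o(\Delta_n)$. The predominance of the remainder was already pointed out in \cite[Section 3.1]{ADGL}. Here it is used to shorten the proof.

The method has two limits. It does not cover the linear penalty $\varepsilon=0$ for $g$. Nor does it cover collections in which the number of models of dimension $D$ grows faster than every power of $D$. Neither case is part of \cite[Theorem 4.3]{ADGL}, where $\varepsilon>0$ and the dimension condition refers to [T], [W] and [DP].

\section{Proofs}\label{sec:proofs}

Both theorems follow from the same contrast inequality, which we prove first. They differ only in the bound on $\chi_{m,m'}$.

\subsection{A bound common to both estimators}

\begin{lemma}\label{lem:basic}
Let Assumptions \ref{ass:coef}--\ref{ass:spaces} hold. Let $Y_i=\one_ih(X_{t_i})+r_i+\eta_i$, where $\|h\|_{\pi^X}<\infty$, $\E[r_i^2]\le C\Delta_n$ and $\|\eta_i\|_{L^4}\le C/\Delta_n$. Let $\cM\subset\cM_n$ and $\pen:\cM\to\R_+$. Suppose that $(\w m,\w h)$ minimizes $\gamma_n(t;Y)+\pen(m)$ over $m\in\cM$ and $t\in\cS_m$. Then, for all $m\in\cM$,
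\[
\E\big[\|\w h-h\|_n^2\big]\le3\inf_{t\in\cS_m}\|t-h\|_{\pi^X}^2+4\pen(m)+C\Delta_n+2R_m,
\]
where
\[
R_m:=\E\Big[\max_{m'\in\cM}\Big(\frac8{c_*}\chi_{m,m'}^2-\pen(m)-\pen(m')\Big)_+\Big].
\]
\end{lemma}

\begin{proof}
Fix $t\in\cS_m$. Expanding the squares in $\gamma_n(\w h;Y)+\pen(\w m)\le\gamma_n(t;Y)+\pen(m)$ gives
\[
\|\w h-h\|_n^2\le\|t-h\|_n^2+\frac2n\sum_i(r_i+\eta_i)(\w h-t)(X_{t_i})+\pen(m)-\pen(\w m).
\]
Write $|r|_n^2:=\frac1n\sum_ir_i^2$, and define $|\eta|_n$ in the same way. We bound the contribution of $\eta$ by \eqref{eq:chi} on $\Omega_n$, and use the Cauchy--Schwarz inequality for the rest. The middle term is then at most $2V\|\w h-t\|_n$, with
\[
V:=|r|_n+c_*^{-1/2}\chi_{m,\w m}\one_{\Omega_n}+|\eta|_n\one_{\Omega_n^c}.
\]
Since $2V\|\w h-t\|_n\le\frac12\|\w h-h\|_n^2+\frac12\|t-h\|_n^2+4V^2$, we obtain
\[
\|\w h-h\|_n^2\le3\|t-h\|_n^2+16|r|_n^2+16|\eta|_n^2\one_{\Omega_n^c}+\frac{16}{c_*}\chi^2_{m,\w m}+2\pen(m)-2\pen(\w m).
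\]
Take expectations. We have $\E[\|t-h\|_n^2]=\|t-h\|_{\pi^X}^2$ and $\E[|r|_n^2]\le C\Delta_n$. Lemma \ref{lem:norm} with $k=6$ gives
\[
\E[|\eta|_n^2\one_{\Omega_n^c}]\le C\Delta_n^{-2}\,\P(\Omega_n^c)^{1/2}\le C\Delta_n^{-2}n^{-3}\le C\Delta_n .
\]
The last three terms contribute at most $4\pen(m)+2R_m$.
\end{proof}

The condition $\|\eta_i\|_{L^4}\le C/\Delta_n$ holds in both applications, by Lemma \ref{lem:mom} and the bound $T_i+|T_i^\varphi|\le C\omega_i^2/\Delta_n$. Also, $\|g\|_{\pi^X}<\infty$ because $\bar\lambda_0\in L^2$.

\subsection{Proof of the results on the volatility}

\subsubsection{Proof of Proposition \ref{prop:vol}}

\begin{proof}
Let $U_i:=U_i'+U_i''$ be the continuous part of $\one_i\Delta_iX$, with
\[
U_i':=\one_i\int_{t_i}^{t_{i+1}}b(X_s)\,ds,\qquad U_i'':=\one_i\int_{t_i}^{t_{i+1}}\sigma(X_s)\,dW_s .
\]
As $|U_i'|\le C\Delta_n(1+\omega_i)$, we have $\|U_i'\|_{L^p}\le C_p\Delta_n$. The Burkholder--Davis--Gundy inequality gives $\|U_i''\|_{L^p}\le C_p\Delta_n^{1/2}$. Hence $\|U_i^2-(U_i'')^2\|_{L^2}\le C\Delta_n^{3/2}$. By It\^o's isometry and the Lipschitz property of $\sigma^2$, $\E_i[(U_i'')^2]$ differs from $\Delta_{n,i}\one_i\sigma^2(X_{t_i})$ by at most $C\Delta_n\E_i[\omega_i]$. Therefore
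\begin{equation}\label{eq:U}
\big\|\E_i[U_i^2]/\Delta_{n,i}-\one_i\sigma^2(X_{t_i})\big\|_{L^2}\le C\Delta_n^{1/2},\qquad \big\|U_i^2/\Delta_{n,i}\big\|_{L^2}\le C .
\end{equation}
The function $x\mapsto x^2\varphi(x/\Delta_{n,i}^\beta)$ is bounded by $C\Delta_n^{2\beta}$, and equals $x^2$ for $|x|\le\Delta_{n,i}^\beta$. Moreover, $\one_i\Delta_iX=U_i$ when $\Delta_i\bar N=0$. It follows that
\[
\big|T_i^\varphi-U_i^2/\Delta_{n,i}\big|\le C\Delta_n^{2\beta-1}\Delta_i\bar N+C\Delta_n^{-1}U_i^2\,\one_{\{|U_i|>\Delta_{n,i}^\beta\}} .
\]
For any $k>0$, the last term is at most $C_k\Delta_n^{-1-k\beta}|U_i|^{2+k}$. Its $L^2$ norm is thus $O(\Delta_n^{k(1/2-\beta)})$, which is $O(\Delta_n)$ for $k$ large. By Point 2 of Lemma \ref{lem:mom} and $\Delta_i\bar N\le(\Delta_i\bar N)^2$, the first term has $L^2$ norm $O(\Delta_n^{2\beta-1/2})$, and its conditional expectation given $\cF_{t_i}$ has $L^2$ norm $O(\Delta_n^{2\beta})$. Since $2\beta>\frac12$, these bounds and \eqref{eq:U} give $\|r_i\|_{L^2}\le C\Delta_n^{1/2}$ and $\|\eta_i\|_{L^2}\le\|T_i^\varphi\|_{L^2}\le C$.
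\end{proof}

\subsubsection{Proof of Theorem \ref{th:vol}}

\begin{proof}
Apply Lemma \ref{lem:basic} with $Y=T^\varphi$ and $h=\sigma^2$. Let $\Psi$ be an orthonormal basis of $\tilde\cS_n$, a space which contains every $\cS_m+\cS_{m'}$. The vectors $\eta_i\Psi(X_{t_i})$ are martingale differences. By \eqref{eq:Psi}, \eqref{eq:chi} and Proposition \ref{prop:vol},
\[
R_m\le\frac8{c_*}\E\Big[\Big|\frac1n\sum_i\eta_i\Psi(X_{t_i})\Big|^2\Big]=\frac8{c_*n^2}\sum_i\E\big[\eta_i^2|\Psi(X_{t_i})|^2\big]\le C\frac{N_n}n\le C\Delta_n .\qedhere
\]
\end{proof}

\subsection{Proof of the results on $g$}

\subsubsection{Proof of Proposition \ref{prop:g}}

\begin{proof}
\textit{Point 1.} Apply It\^o's formula to $\one_i(X_s-X_{t_i})^2$. The local martingale terms are martingales, because $\omega_i$ and $\bar\lambda_s$ have bounded moments of all orders. Hence
\[
\E_i[T_i]=\frac{\one_i}{\Delta_{n,i}}\int_{t_i}^{t_{i+1}}\E_i\Big[2(X_s-X_{t_i})\big(b(X_s)+a(X_s)\bar\lambda_s\big)+\sigma^2(X_s)+a^2(X_s)\bar\lambda_s\Big]ds .
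\]
When $X_{t_i}\in A$, the expression in brackets differs from $\sigma^2(X_{t_i})+a^2(X_{t_i})\bar\lambda_{t_i}$ by at most
\[
C\omega_i(1+\omega_i+\bar\lambda_s)+C|\bar\lambda_s-\bar\lambda_{t_i}| .
\]
The conditional Cauchy--Schwarz inequality, Equation \eqref{eq:lambda} and Lemma \ref{lem:mom} give
\begin{align*}
\big\|\E_i[\omega_i(1+\omega_i+\bar\lambda_s)]\big\|_{L^2}&\le\big\|\E_i[\omega_i^2]\big\|_{L^2}^{1/2}\,\|1+\omega_i+\bar\lambda_s\|_{L^4}\le C\Delta_n^{1/2},\\
\|\bar\lambda_s-\bar\lambda_{t_i}\|_{L^2}&\le C\Delta_n+C\|\Delta_i\bar N\|_{L^2}\le C\Delta_n^{1/2}.
\end{align*}
Thus $\E_i[T_i]-\one_i\big(\sigma^2(X_{t_i})+a^2(X_{t_i})\bar\lambda_{t_i}\big)$ has $L^2$ norm at most $C\Delta_n^{1/2}$. By stationarity, its conditional expectation given $X_{t_i}$ is $r_i$.

\medskip\noindent
\textit{Point 2.} Let $D:=D_m\vee D_{m'}$, and let $\Psi$ be as in \eqref{eq:Psi}. Put $J:=\lceil n/q\rceil\le2n\Delta_n$ and $s_k:=t_{(kq)\wedge n}$. For $1\le k\le J$, define
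\[
I_k:=\{i:\ (k-1)q\le i<(kq)\wedge n\},\qquad \xi_k:=\sum_{i\in I_k}\eta_i\Psi(X_{t_i}).
\]
The vector $\xi_k$ is a function of the path of $X$ on $[s_{k-1},s_k]$. It is centred, since $\E[\eta_i\mid X_{t_i}]=0$. As $0\le T_i\le\omega_i^2/(c_0\Delta_n)$,
\[
|\xi_k|\le\frac{\sqrt{\phi D}}{c_0\Delta_n}\Big(\sum_{i\in I_k}\omega_i^2+\sum_{i\in I_k}\E[\omega_i^2\mid X_{t_i}]\Big).
\]
The first sum is bounded in $L^{4p}$ by Point 3 of Lemma \ref{lem:mom}. The second has at most $q\le2/\Delta_n$ terms, and each is $O(\Delta_n)$ in $L^{4p}$ by Point 2 of that lemma and Jensen's inequality. So $\|\xi_k\|_{L^{4p}}\le C_p\sqrt D/\Delta_n$. By \eqref{eq:chi} and Lemma \ref{lem:mz},
\[
\|\chi_{m,m'}\|_{L^{2p}}=\frac1n\Big\|\sum_{k=1}^J\xi_k\Big\|_{L^{2p}}\le C_p\frac{\sqrt{JD}}{n\Delta_n}\le C_p\sqrt{\frac D{n\Delta_n}} .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{th:g}}

\begin{proof}
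Apply Lemma \ref{lem:basic} with $Y=T$ and $h=g$. It remains to bound $R_m$. Take $p:=1+(1+\nu)/(2\varepsilon)$, and note that $(x-y)_+\le x^py^{1-p}$ for $x\ge0$ and $y>0$. With $D=D_m\vee D_{m'}$, we have $\pen_g(m)+\pen_g(m')\ge\kappa_2D^{1+2\varepsilon}/(n\Delta_n)$. Proposition \ref{prop:g} then gives
\[
\E\Big[\Big(\frac8{c_*}\chi^2_{m,m'}-\pen_g(m)-\pen_g(m')\Big)_+\Big]\le C\Big(\frac D{n\Delta_n}\Big)^p\Big(\frac{D^{1+2\varepsilon}}{n\Delta_n}\Big)^{1-p}=\frac{CD^{-\nu}}{n\Delta_n}\le\frac{CD_{m'}^{-\nu}}{n\Delta_n}.
\]
Summing over $m'$ with Point 3 of Assumption \ref{ass:spaces}, we get $R_m\le C/(n\Delta_n)$.
\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:mom}}

\begin{proof}
\textit{Point 1.} As in \cite{DLL}, we use a left Perron--Frobenius eigenvector $v$ of $H$. Its entries are positive, and $\rho>0$. By \eqref{eq:lambda}, the process $y_s:=v\cdot\lambda_s$ satisfies
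\begin{equation}\label{eq:y}
dy_s=-\alpha(y_s-v\cdot\zeta)\,ds+\alpha\rho\sum_jv_j\,dN^{(j)}_s .
\end{equation}
Note that $\bar\lambda\le Cy$. For an integer $p\ge2$, the generator applied to $y^p$ equals
\[
-\alpha py^{p-1}(y-v\cdot\zeta)+\sum_j\lambda^{(j)}\big((y+\alpha\rho v_j)^p-y^p\big)\le-\alpha p(1-\rho)y^p+C(1+y^{p-1})\le C-cy^p .
\]
Dynkin's formula and localization give $c\int_0^\tau\E[y_s^p\mid Z_0]\,ds\le y_0^p+C\tau$. By stationarity, for every $B>0$,
\[
\E[y_0^p\wedge B]=\frac1\tau\int_0^\tau\E[y_s^p\wedge B]\,ds\le\E\Big[\Big(\frac{y_0^p}{c\tau}+\frac Cc\Big)\wedge B\Big].
\]
Letting $\tau\to\infty$ and then $B\to\infty$ yields $\E[y_0^p]\le C/c$. This bounds the moments of $\bar\lambda_s$. Those of $\bar N_{s+2}-\bar N_s$ follow, since \eqref{eq:y} implies $\bar N_{s+2}-\bar N_s\le C\big(y_{s+2}+\int_s^{s+2}y_u\,du\big)$.

\medskip\noindent
\textit{Points 2 and 3.} The compensator increment $\Lambda_i:=\int_{t_i}^{t_{i+1}}\bar\lambda_s\,ds$ satisfies $\|\Lambda_i\|_{L^p}\le C_p\Delta_n$ for all $p$. Since $\E_i[(\Delta_i\bar N-\Lambda_i)^2]=\E_i[\Lambda_i]$, we have $\E_i[(\Delta_i\bar N)^2]\le2\E_i[\Lambda_i+\Lambda_i^2]$. This proves the first bound in Point 2.

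Let $\Gamma_i:=\sup_{t_i\le s\le t_{i+1}}|\int_{t_i}^s\sigma(X_u)\,dW_u|$. The Burkholder--Davis--Gundy inequality gives $\|\Gamma_i^2\|_{L^p}\le C_p\Delta_n$. When $X_{t_i}\in A$, we have $|b(X_s)|\le C(1+|X_s-X_{t_i}|)$. Gronwall's lemma, applied path by path, therefore yields
\[
\omega_i^2\le C\big(\Delta_n^2+\Gamma_i^2+(\Delta_i\bar N)^2\big).
\]
This completes Point 2. For Point 3, sum over $i\in I$ and use $q\Delta_n\le2$, the inequality $\sum_{i\in I}(\Delta_i\bar N)^2\le(\sum_{i\in I}\Delta_i\bar N)^2$, and Point 1.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mz}}

\begin{proof}
We may assume that $\max_k\|\xi_k\|_{L^{2p}}=1$. Let $j<k$, and put $u:=s_{k-1}-s_j\ge c_0(k-1-j)$ and $\psi(z):=\E[\xi_k\mid Z_{s_{k-1}}=z]$. The Markov property gives $\E[\xi_k\mid\cF_{s_j}]=P_u\psi(Z_{s_j})$. Since $\pi(\psi)=0$, the Cauchy--Schwarz inequality for the measure $|P_u(z,\cdot)-\pi|$ gives
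\[
|P_u\psi(z)|^2\le\|P_u(z,\cdot)-\pi\|_{TV}\,\big(P_u|\psi|^2(z)+\pi(|\psi|^2)\big).
\]
The two factors have $L^p(\pi)$ norms at most $2\beta_Z(u)^{1/p}$ and $2$, respectively. Hence $\|\E[\xi_k\mid\cF_{s_j}]\|_{L^p}^2\le4\beta_Z(u)^{1/p}$, and by Assumption \ref{ass:mix},
\begin{equation}\label{eq:proj}
\sum_{k=j}^J\big\|\E[\xi_k\mid\cF_{s_j}]\big\|_{L^p}\le C_p .
\end{equation}

Now let $F(x):=|x|^p$, $S_k:=\xi_1+\dots+\xi_k$, $S_0:=0$ and $\mu:=\max_k\|S_k\|_{L^p}$. The vector $V_j:=\nabla F(S_j)-\nabla F(S_{j-1})$ is $\cF_{s_j}$-measurable. The Hessian of $F$ has operator norm $p(p-1)|x|^{p-2}$, so
\[
|V_j|\le p^2(|S_j|+|S_{j-1}|)^{p-2}|\xi_j| .
\]
By convexity, $F(S_k)-F(S_{k-1})\le\langle\nabla F(S_k),\xi_k\rangle=\sum_{j\le k}\langle V_j,\xi_k\rangle$. We sum over $k\le l$, condition on $\cF_{s_j}$, and apply H\"older's inequality and \eqref{eq:proj}:
\[
\E[|S_l|^p]\le\sum_{1\le j\le k\le l}\E\big[\langle V_j,\E[\xi_k\mid\cF_{s_j}]\rangle\big]\le p^2(2\mu)^{p-2}\,C_pJ .
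\]
Taking the maximum over $l\le J$ gives $\mu^2\le C_pJ$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:norm}}

We use the trace method of Ahlswede and Winter \cite{AW}. See \cite{Tropp} for adapted sequences, and \cite{CDL} for matrix Chernoff bounds in least squares. The lower bound \eqref{eq:minor} follows an idea in \cite[Remark 3.2]{DLL}, and the comparison with independent variables is standard \cite{Yu}.

Two classical facts are needed. The Golden--Thompson inequality states that $\tr e^{U+V}\le\tr(e^Ue^V)$ for real symmetric matrices $U,V$. A diffusion on $\R$ with Lipschitz coefficients and $\sigma^2>0$ has a transition density $p_s(x,x')$ which is positive and jointly continuous on $(0,\infty)\times\R^2$; see \cite[Section 4.11]{IM} and \cite[Part I, Chapter II]{BS}.

\begin{proof}
Choose a compact set $\cK$ with $\pi(\cK)\ge3/4$. Before the first jump, $\lambda^{(j)}$ stays below $\lambda^{(j)}_0\vee\zeta_j$. So the probability of no jump on $[0,2]$ is bounded away from zero, uniformly over starting points in $\cK$. This event is independent of $W$, and on it $X$ coincides with the diffusion without jumps. Hence there is $c_1>0$ such that
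\begin{equation}\label{eq:minor}
\E[t^2(X_s)\mid Z_0=z]\ge c_1\|t\|^2\qquad\text{for }z\in\cK,\ s\in[c_0,2],\ t\in\tilde\cS_n .
\end{equation}
Let $\ell:=\lfloor n/q\rfloor-1\sim n\Delta_n$. Fix $j\in\{0,\dots,q-1\}$. For $0\le k\le\ell$, set $\tau_k:=t_{j+kq}$ and $Q_k:=\sum_{l=0}^{k-1}\one_\cK(Z_{\tau_l})$.

\paragraph{Number of visits to $\cK$.}
Split $\{0,\dots,\ell-1\}$ into residue classes modulo $w:=\lfloor\sqrt\ell\rfloor$. Each class has at least $w$ elements, and the corresponding times $\tau_l$ are at least $c_0w$ apart. Within a class, replace the variables $Z_{\tau_l}$ by independent copies one at a time, starting from the last. By the Markov property, each replacement changes the joint law by at most $Ke^{-\gamma c_0w}$ in total variation. If $Q_\ell<\ell/2$, then in some class fewer than half of the variables lie in $\cK$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:visits}
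\P(Q_\ell<\ell/2)\le w\big(e^{-w/8}+\ell Ke^{-\gamma c_0w}\big).
\end{equation}

\paragraph{Smallest eigenvalue.}
Let $\Psi$ be an orthonormal basis of $\tilde\cS_n$. Set $G_k:=\Psi(X_{\tau_k})\Psi(X_{\tau_k})^\top/(\phi N_n)$ and $\theta:=c_1/(2\phi N_n)$. By \eqref{eq:Psi}, $0\preceq G_k\preceq I$, and so $e^{-G_k}\preceq I-G_k/2$. With \eqref{eq:minor}, this gives
\[
\E[e^{-G_k}\mid\cF_{\tau_{k-1}}]\preceq\exp\big(-\theta\one_\cK(Z_{\tau_{k-1}})\big)I .
\]
By the Golden--Thompson inequality, $e^{\theta Q_k}\tr e^{-(G_1+\dots+G_k)}$ is then a supermartingale with initial value $N_n$. Markov's inequality gives
\begin{equation}\label{eq:eig}
\P\big(Q_\ell\ge\ell/2,\ \lambda_{\min}(G_1+\dots+G_\ell)\le\theta\ell/4\big)\le N_ne^{-\theta\ell/4}.
\end{equation}

\paragraph{Conclusion.}
Outside the events in \eqref{eq:visits} and \eqref{eq:eig}, we have $\sum_{k=1}^\ell t^2(X_{\tau_k})\ge c_1\ell\|t\|^2/8$ for all $t\in\tilde\cS_n$. If this holds for all $q$ values of $j$, then $\Omega_n$ occurs with $c_*:=c_1/16$, because $q\ell\ge n/2$ for $n$ large. By Assumptions \ref{ass:step} and \ref{ass:spaces}, both $w/\log n$ and $\theta\ell/\log n$ tend to infinity. Since $q$, $w$, $\ell$ and $N_n$ are at most $n$, a union bound over $j$ completes the proof.
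\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48 (2002), 569--579.

\bibitem{ADGL} C. Amorino, C. Dion-Blanc, A. Gloter and S. Lemler. On the nonparametric inference of coefficients of self-exciting jump-diffusion. \emph{Electron. J. Stat.} 16 (2022), 3212--3277. Numbering as in arXiv:2011.12387.

\bibitem{Baraud} Y. Baraud. Model selection for regression on a fixed design. \emph{Probab. Theory Related Fields} 117 (2000), 467--493.

\bibitem{BM} L. Birg\'e and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli} 4 (1998), 329--375.

\bibitem{BS} A. N. Borodin and P. Salminen. \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser, 2002.

\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13 (2013), 819--834.

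\bibitem{CGCR} F. Comte, V. Genon-Catalot and Y. Rozenholc. Penalized nonparametric mean square estimation of the coefficients of diffusion processes. \emph{Bernoulli} 13 (2007), 514--543.

\bibitem{DD} J. Dedecker and P. Doukhan. A new covariance inequality and applications. \emph{Stochastic Process. Appl.} 106 (2003), 63--80.

\bibitem{DM} J. Dedecker and F. Merlev\`ede. Moment bounds for dependent sequences in smooth Banach spaces. \emph{Stochastic Process. Appl.} 125 (2015), 3401--3429.

\bibitem{DL} C. Dion and S. Lemler. Nonparametric drift estimation for diffusions with jumps driven by a Hawkes process. \emph{Stat. Inference Stoch. Process.} 23 (2020), 489--515.

\bibitem{DLL} C. Dion, S. Lemler and E. L\"ocherbach. Exponential ergodicity for diffusions with jumps driven by a Hawkes process. \emph{Theory Probab. Math. Statist.} 102 (2020), 97--115. Numbering as in arXiv:1904.06051.

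\bibitem{IM} K. It\^o and H. P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1965.

\bibitem{Rio} E. Rio. \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer, 2000.

\bibitem{Schmisser} \'E. Schmisser. Non parametric estimation of the diffusion coefficients of a diffusion with jumps. \emph{Stochastic Process. Appl.} 129 (2019), 5364--5405.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for matrix martingales. ACM Technical Report 2011-01, California Institute of Technology, 2011.

\bibitem{Yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22 (1994), 94--116.

\end{thebibliography}

\end{document}
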